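\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\hZ}{\widehat{\mathbf{Z}}}
\newcommand{\hz}{\widehat{z}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\Large\bfseries Learning Ordered Nonparanormal DAGs\\[0.25em]
under Local Eigenvalue Bounds:\\[0.25em]
Exponential Lower Bounds and a Sharp Threshold}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
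\noindent\textbf{Summary.}
A recent consistency theorem for nonparanormal directed acyclic graphs (DAGs) of fixed in-degree $s$ assumes, in its weakest form, that the principal submatrices of order $s+2$ of the latent correlation matrix have eigenvalues in $[\kappa^{-1},\kappa]$. We determine how many observations this assumption calls for. Let the ordering of the $p$ nodes be known, and let the standardized edge coefficients have modulus in $[\beta,1]$, where $1/p\le\beta\le1/(8s)$. If $\kappa\le2$, then $O(s^3\beta^{-2}\log p)$ observations recover the graph. For every fixed $\kappa>2$, large $s$ and $p\ge e^{Cs}$, every method needs $e^{cs}\beta^{-2}\log p$ observations in the worst case, even with Gaussian margins. For large $\kappa$ and $p\ge\kappa^{Cs}$, the minimax sample size is $\kappa^{\lfloor s/2\rfloor}\beta^{-2}\log p$ up to a factor $C^s$. The Normal--Gamma and Normal--Inverse-Gamma posteriors, computed from untruncated normal scores with the best edge probability, have the exponent $s-1$ in place of $\lfloor s/2\rfloor$; this is proved for fixed $s\ge3$, fixed large $\kappa$ and $\log n=o(\log p)$. We also treat eigenvalue bounds of other orders. The lower bounds rest on an embedding of an arbitrary nondegenerate Gaussian vector in a sparse DAG with strong edges and controlled local eigenvalues.
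\end{abstract}

\section{Introduction}

Sparse directed acyclic graph (DAG) models are attractive in high dimensions because they split a joint law into small regressions. When the ordering is known and each of the $p$ nodes has at most $s$ parents, one expects to recover the graph from a number of observations that is logarithmic in $p$ and polynomial in $s$. Such guarantees need some control of collinearity. Since only small regressions are ever fitted, it is natural to impose that control only on small sets of variables.

\citet{nazari2026} take this route for nonparanormal data. They cap the in-degree of candidate graphs at a fixed $s_{\max}\ge s+1$, and assume that principal submatrices of order at most $s_{\max}+1$ have eigenvalues in $[\kappa^{-1},\kappa]$. Every regression in their model space is then well conditioned. Their Theorem~6 asserts selection consistency under Gamma and Inverse-Gamma innovation priors, with explicit constants that are polynomial in $s_{\max}$ and $\kappa$. This suggests that the requirement of a fixed in-degree is a mere convenience.

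We show that it is not. Comparing two parent sets involves up to $2s$ variables, and the assumption may cover only $s+2$. If $\kappa\le2$, the uncovered sets are automatically benign. For every $\kappa>2$ they can be exponentially close to singular, in a way that no estimator can overcome.

Earlier work on sample complexity uses other assumptions. \citet{gao2022} obtain the order $s\log(p/s)$ for equal-variance Gaussian DAGs under bounds on the whole spectrum. \citet{daskalakis2025} remove those bounds. They show that the equal-variance problem depends instead on the largest sum of squared coefficients leaving a node, and their lower bound is not stated under a local eigenvalue constraint. \citet{gao2023} express the difficulty of selecting one neighbourhood through eigenvalue-like functionals of the design, and show that enforcing a minimum coefficient size can improve on best subset selection. For undirected graphs, no eigenvalue bound is needed once edges are measured by partial correlations \citep{misra2020}. To our knowledge, none of this work determines how small such functionals can be when the whole DAG is sparse, standardized and locally well conditioned.

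The main obstacle is sparsity. A triangular factor with benign pivots can have an exponentially small singular value \citep{kahan1966}, but the examples that we need have dense factors with very large and very small entries. Inserting intermediate nodes reduces the in-degree, yet each new node injects noise, which tends to destroy the near-singularity. We overcome this with trees that amplify a signal while keeping the noise level constant. The idea recalls restoration by redundancy in noisy circuits \citep{vonneumann1956}, and the gain condition is that of \citet{kesten1966}.

The paper makes four contributions, for eigenvalue bounds of order $m$ with $s<m\le2s$. (i) We embed any nondegenerate Gaussian vector in a DAG of in-degree $s$, with control of the local eigenvalues (Theorem~\ref{thm:embed}). (ii) When $m/s\to\mu<2$, we locate the transition from polynomial to exponential sample size at $\kappa=2/(2-\mu)$ (Theorem~\ref{thm:critical}). (iii) For large $\kappa$ we find the exact power of $\kappa$ in the minimax sample size (Theorem~\ref{thm:minimax}). (iv) For fixed $s$, $m<2s$, fixed large $\kappa$ and $\log n=o(\log p)$, we find the exact power needed by the two posteriors on untruncated normal scores (Theorem~\ref{thm:post}). The lower bounds require $p$ to be at least exponential in $s$, which Remark~\ref{rem:hub} shows to be unavoidable.

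Section~\ref{sec:model} describes the model and Section~\ref{sec:scores} the procedures. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} lists what remains open. The Appendix contains the proofs.

\section{The nonparanormal DAG model}
\label{sec:model}

We observe $n$ independent copies of $X=(X_1,\dots,X_p)^\top$. For unknown strictly increasing maps $f_j$, the latent vector $Z=(f_j(X_j))_j$ is $N_p(0,\Sigma)$, where $\Sigma$ is a positive definite correlation matrix \citep{liu2009}. In the known ordering $1,\dots,p$,
\[
Z_j=\sum_{k<j}L_{jk}Z_k+\varepsilon_j,\qquad \varepsilon_j\sim N(0,D_{jj})\ \text{independent}.
\]
The DAG $\cD(\Sigma)$ has an edge $k\to j$ when $L_{jk}\neq0$. Write $\lambda_m^-(\Sigma)$ and $\lambda_m^+(\Sigma)$ for the smallest and largest eigenvalues over principal submatrices of order at most $m$.

\begin{condition}[Sparse, locally conditioned DAG]
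\label{cond}
(A1) Every in-degree is at most $s$. (A2) $\kappa^{-1}\le\lambda_m^-(\Sigma)\le\lambda_m^+(\Sigma)\le\kappa$. (A3) Every edge satisfies $\beta\le|L_{jk}|\le1$.
\end{condition}

Let $\cC$ be the class of such matrices. Throughout we assume
\[
s\ge2,\qquad s+1\le m\le2s,\qquad \kappa\ge1,\qquad 1/p\le\beta\le1/(8s).
\]
The weakest case of Condition (C2) of \citet{nazari2026} is $m=s+2$. They do not impose $|L_{jk}|\le1$. Our upper bounds use this restriction, and our lower bounds hold a fortiori without it.

The \emph{minimax sample size} $n^*$ is the least $n$ for which some estimator equals $\cD(\Sigma)$ with probability at least $3/4$, for all $\Sigma\in\cC$ and all margins. The estimator may know $s,m,\kappa$ and $\beta$. Two exponents govern the results:
\[
\nu=1+\Big\lfloor\frac{2s-m}{2}\Big\rfloor,\qquad \omega=1+2s-m .
\]
For $m=s+2$ they are $\nu=\lfloor s/2\rfloor$ and $\omega=s-1$. From now on, $c$ and $C$ are positive absolute constants that may change at each occurrence.

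\section{Node scores}
\label{sec:scores}

Let $\bZ$ be the latent $n\times p$ data matrix, with columns $z_j$. Unless stated otherwise, $\hZ$ is the matrix of untruncated normal scores $\Phi^{-1}\{\mathrm{rank}(X_{ij})/(n+1)\}$, with columns $\hz_j$.

\citet{nazari2026} give the coefficients of a node a $N(0,\tau^2DI)$ prior. The innovation variance $D$ has a prior $\pi_\bullet$ that is $\mathrm{Gamma}(a,b)$ or $\mathrm{IG}(a_0,b_0)$. The score of a parent set $S\subseteq\{1,\dots,j-1\}$ is then
\begin{equation}
\mathcal M(j,S)=|I+\tau^2\hZ_S^\top\hZ_S|^{-1/2}e^{\psi(Q_S)},\qquad
Q_S=\min_\gamma\big\{\|\hz_j-\hZ_S\gamma\|^2+\tau^{-2}\|\gamma\|^2\big\},
\label{eq:score}
\end{equation}
where $\psi(Q)=\log\int(2\pi D)^{-n/2}e^{-Q/(2D)}\pi_\bullet(D)\,dD$. With edge probability $\theta$, the posterior on ordered DAGs of in-degree at most $s_{\max}$ is
\[
\pi(\cD\mid\hZ)\propto\{\theta/(1-\theta)\}^{|\cD|}\prod_j\mathcal M(j,\mathrm{pa}_{\cD}(j)).
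\]

For the minimax upper bounds we use constrained least squares, following the idea of \citet{gao2023} that the minimum coefficient size should be enforced. For each $j$, minimize $\|\hz_j-\hZ\gamma\|$ over vectors $\gamma$ supported on at most $s$ predecessors of $j$, with nonzero entries of modulus in $[\beta,1]$. The supports of the minimizers are the parent sets of an estimate $\widehat\cD$.

\begin{proposition}[Recovery by constrained least squares]
\label{prop:upper}
Let $\Sigma\in\cC$. Then $\widehat\cD=\cD(\Sigma)$ with probability at least $1-3/p$ if
\[
n\ge Cs^2\kappa^{\nu}\beta^{-2}\log(pn).
\]
The factor $\kappa^\nu$ may be replaced by $2s$ when $\kappa\le2s/(2s-m+1)$. It may always be replaced by $\kappa(1+d_{\rm out})$, where $d_{\rm out}$ is the largest out-degree.
\end{proposition}

\section{Theoretical results}
\label{sec:theory}

\subsection{Sparse embedding}

\begin{theorem}[Embedding with local eigenvalue control]
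\label{thm:embed}
Let $\Gamma$ be a positive definite correlation matrix of order $q$, with Cholesky coefficients $c_{ti}$ and innovation variances $d_t\ge\delta>0$. Let $G\ge1$ be such that every nonzero $|c_{ti}|/\sqrt{d_t}$ lies in $[1/G,G]$. Let $s\ge2$ and $s^{-1/4}\le\alpha\le\sqrt3/2$. Then $\Gamma$ is a principal submatrix of a correlation matrix $\Sigma$ of order at most $\{sG(2/\alpha)^q\}^C$, whose DAG has in-degree at most $s$ and coefficients of modulus in $[1/(8s),1]$. Moreover, for every $m\le2s$:
\begin{enumerate}
\item[(a)] if $\alpha=\sqrt3/2$, then $\lambda_m^-(\Sigma)\ge c\min\{\delta,\lambda_m^-(\Gamma)\}$ and $\lambda_m^+(\Sigma)\le C\lambda_m^+(\Gamma)/\delta$;
\item[(b)] if $\alpha\le1/10$ and $\delta\ge1-\alpha^4$, then $\lambda_m^-(\Sigma)\ge(1-8\alpha)\lambda_m^-(\Gamma)$ and $\lambda_m^+(\Sigma)\le(1+8\alpha)\lambda_m^+(\Gamma)$.
\end{enumerate}
\end{theorem}

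The DAG of $\Gamma$ may be complete, and its coefficients may be huge or tiny. Their size affects only the number of added nodes.

\subsection{The critical eigenvalue bound}

\begin{theorem}[Polynomial-to-exponential transition]
\label{thm:critical}
\leavevmode
\begin{enumerate}
\item[(a)] If $\kappa\le2s/(2s-m+1)$, then $n^*\le Cs^3\beta^{-2}\log p$.
\item[(b)] Let $1<\mu<2$ and $\kappa>2/(2-\mu)$. There are $c_*,C_*>0$, depending only on $\mu$ and $\kappa$, such that
\[
n^*\ge e^{c_*s}\beta^{-2}\log p\qquad\text{whenever } s\ge C_*,\quad m\le\mu s,\quad p\ge e^{C_*s}.
\]
This holds even if the latent data are observed.
\end{enumerate}
\end{theorem}

For $m=s+2$, part (a) covers all $\kappa\le2$. Part (b), with $\mu$ close to one, covers every fixed $\kappa>2$. This settles the order at which the in-degree may grow when $\kappa>2$, as we illustrate at one scaling with $\log p=o(n)$.

\begin{corollary}[A logarithmic barrier for the in-degree]
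\label{cor}
Fix $\kappa$, and let $m=s+2$, $\beta=1/(8s)$, $p=\lceil e^{\sqrt n}\rceil$ and $n\to\infty$. If $\kappa\le2$, then $\widehat\cD$ is uniformly consistent over $\cC$ whenever $s=o(n^{1/10})$. If $\kappa>2$, there are $c_\kappa,C_\kappa>0$ such that $\widehat\cD$ is uniformly consistent for $s\le c_\kappa\log n$, and no estimator is uniformly consistent for $C_\kappa\log n\le s\le c_\kappa\sqrt n$.
\end{corollary}

When $s\asymp\log n$, the signal $\beta=1/(8s)$ satisfies the beta-min inequality (C4) of \citet{nazari2026} with a power of $n$ to spare. Their fixed in-degree assumption therefore cannot simply be dropped, whatever prior or transform is used.

\subsection{The minimax exponent}

\begin{theorem}[Exact power of the eigenvalue bound]
\label{thm:minimax}
There is an absolute constant $\kappa_0$ such that, for $\kappa\ge\kappa_0$ and $p\ge\kappa^{Cs}$,
\[
c^s\,\kappa^{\nu}\,\frac{\log p}{\beta^2}\le n^*\le Cs^2\,\kappa^{\nu}\,\frac{\log p}{\beta^2}.
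\]
The lower bound holds even if the latent data are observed.
\end{theorem}

For fixed $s$ this gives the exact order of $n^*$ jointly in $\kappa$, $\beta$ and $p$. Every two orders by which $m$ falls short of $2s$ cost one factor of $\kappa$.

\begin{remark}
\label{rem:hub}
By the last assertion of Proposition~\ref{prop:upper}, an exponential lower bound needs nodes with exponentially many children. Some requirement that $p$ be exponential in $s$ is thus necessary in Theorems~\ref{thm:critical}(b) and~\ref{thm:minimax}.
\end{remark}

\subsection{Graph selection by the posterior}

The Gaussian coefficient prior lets a wrong parent set use very small coefficients. For the posterior, every single missing order costs a factor of $\kappa$.

\begin{theorem}[Exact power for the two posteriors]
\label{thm:post}
Fix $s$, $m\le2s-1$, $\kappa\ge\kappa_0$, a cap $s\le s_{\max}\le2s$, and either innovation prior with fixed hyperparameters. Let $n,p\to\infty$ with $\log n=o(\log p)$, and allow $\beta$ to vary.
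\begin{enumerate}
\item[(a)] If $n\le c^s\kappa^\omega\beta^{-2}\log p$, there is a sequence of matrices $\Sigma\in\cC$ along which $\pi(\cD(\Sigma)\mid\hZ)\to0$ in probability, for every choice of $\theta$.
\item[(b)] There is an absolute constant $C'$ such that, if $\theta/(1-\theta)=p^{-C's^2\kappa}$ and $n\ge Cs^3\kappa^\omega\beta^{-2}\log p$, then $\pi(\cD(\Sigma)\mid\hZ)\to1$ in probability, uniformly over $\cC$.
\end{enumerate}
\end{theorem}

The same example limits the decay of the posterior odds under any consistent transform.

\begin{proposition}[Slow decay of the posterior odds]
\label{prop:odds}
Fix $s$, $m$, $\beta$, $\kappa\ge\kappa_0$, $p\ge\kappa^{Cs}$, $s_{\max}\ge s$ and the hyperparameters. There are $\Sigma\in\cC$, with smallest edge coefficient of modulus $\beta$, and a DAG $\cD$ obtained by replacing the $s$ parents of one node, such that
\[
\frac1n\log\frac{\pi(\cD\mid\hZ)}{\pi(\cD(\Sigma)\mid\hZ)}\longrightarrow-I\quad\text{in probability},\qquad I\le C^s\kappa^{-\omega}\beta^2 .
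\]
Here $\hZ$ may be any matrix with $\hZ^\top\hZ/n\to\Sigma$ in probability, such as the latent data or the Winsorized normal scores.
\end{proposition}

\begin{remark}
With $s_{\max}=s+1$, the odds bound in Theorem~6 of \citet{nazari2026} would give $I\ge s\beta^2/(8\kappa^2)$; their Condition~1 is vacuous for fixed $p$. Since $\omega=s-1$, that constant is incorrect for $s\ge4$ and large $\kappa$. Their proof treats omitted parents one at a time, whereas the contributions of several omitted parents can nearly cancel given the wrong set.
\end{remark}

\section{Discussion}
\label{sec:disc}

Good conditioning of every candidate regression does not make an ordered DAG learnable from polynomially many observations in $s$. An eigenvalue bound of order $2s$ does. A bound of order $\mu s$, with $1<\mu<2$, does for $\kappa<2/(2-\mu)$ and does not for $\kappa>2/(2-\mu)$.

The bounds of Theorem~\ref{thm:minimax} differ by a factor $C^s$, so the exact exponential rate at a fixed $\kappa>2$ remains open. Our estimator searches over all parent sets, and we make no claim about computational efficiency. The lower bounds persist when the ordering is unknown, but the upper bounds use it.

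\appendix

\section{Sparse embedding: proof of Theorem~\ref{thm:embed}}

\emph{Step 1: the amplifiers.} We build variables $R_1,\dots,R_q$ with law $N_q(0,\Gamma)$ one at a time. Put $g=\alpha\sqrt s\ge s^{1/4}>1$ and $\eta=\alpha/2$. Let $H$ be the least integer with $g^H\ge sG\eta^{-q}$. Given $R_1,\dots,R_{t-1}$, write
\[
V_t=d_t^{-1/2}\sum_{i<t}c_{ti}R_i=\sum_{k=1}^Ke_kR_{i_k},\qquad 1/G\le|e_k|\le G,
\]
so that $\Var V_t=(1-d_t)/d_t$. If $K=0$, the $t$th amplifier is a single node, its root. Otherwise it consists of the following new nodes.
\begin{itemize}
\item A complete $s$-ary tree of depth $H$, directed towards its root, with all weights $\alpha/\sqrt s$.
\item For each leaf, a separate path $w_1\to\dots\to w_K$ with weights $\eta$, where $w_K$ is that leaf.
\item For each leaf and each $k\le K$, a separate path from $R_{i_k}$ to $w_k$ whose weights have product $g^{-H}e_k\eta^{-(K-k)}$. Its first weight is $\pm1/s$. Its other weights, of which there is at least one, lie in $[\eta^2,\eta]$.
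\end{itemize}
The last paths exist for two reasons. The required product has modulus at most $\eta/s$, and any $x\in(0,\eta]$ is a product of $\lfloor\log x/\log\eta\rfloor$ equal factors in $[\eta^2,\eta]$.

For a new node $v$, let $a_v^2\le\alpha^2$ be the sum of the squared weights entering $v$ from its own amplifier. Let $Y_v$ be the weighted sum of all its parents plus an independent $N(0,1-a_v^2)$ innovation. Write $Y_v=\sigma_v+N_v$, where the \emph{signal} $\sigma_v$ is a combination of $R_1,\dots,R_{t-1}$ and the \emph{noise} $N_v$ is a combination of this amplifier's innovations.

Every non-root node has exactly one child. The noises of the parents of $v$ within the amplifier are therefore independent, and by induction $\Var N_v=1$. Each leaf has signal $g^{-H}V_t$, and each level of the tree multiplies the signal by $g$. So a tree node of depth $i$ has signal $g^{-i}V_t$. The root equals $V_t+N_t$, where $N_t$ is standard normal and independent of the earlier amplifiers. We set $R_t=\sqrt{d_t}(V_t+N_t)$, which is the standardized root and has the required conditional law.

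Call the non-root nodes \emph{auxiliary}. Those in the trees at depths $1,\dots,H-1$ are \emph{inner} nodes, and the rest are \emph{path} nodes. Every path node has
\begin{equation}
\sd(\sigma_v)\le1/s .
\label{eq:path}
\end{equation}
This is clear inside the paths from $R_{i_k}$. For $w_k$ it follows from $(\eta/s)(1+\eta+\eta^2+\cdots)\le1/s$.

Order the amplifiers by $t$, each one topologically, and let $\Sigma$ be the correlation matrix of all the nodes. The innovations are independent and nondegenerate, so the graph just built is $\cD(\Sigma)$. Its in-degree is at most $s$.

\emph{Step 2: coefficients and size.} Suppose the parent on a tree edge has signal variance $x$. The standardized coefficient is then $(\alpha/\sqrt s)\{(1+x)/(1+g^2x)\}^{1/2}\in[1/s,1]$. Every other weight has modulus in $[1/(4s),1/2]$. By \eqref{eq:path}, both of its endpoints have variance in $[1,5/4]$, so its standardized modulus lies in $[1/(8s),1]$.

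Put $J=s^2G\eta^{-q}$, so that $g^H\le J$ and $q\le\log_2J$. Each tree has $s^H\le g^{4H}\le J^4$ leaves. Each path from an $R_{i_k}$ has at most $1+\log_2(g^HG)\le1+2\log_2J$ edges. Hence there are at most $J^C$ nodes.

\emph{Step 3: the noise is well conditioned.} The vector of all noises satisfies $N=AN+\xi$, where $A$ holds the weights within amplifiers and $\xi$ the innovations. Each column of $A$ has at most one nonzero entry. Hence $AA^\top$ is diagonal and $\|A\|\le\alpha$. Since $\Var\xi_v\in[1-\alpha^2,1]$, every vector $w$ satisfies
\begin{equation}
(1-\alpha)\|w\|\le\frac{\sqrt{1-\alpha^2}}{1+\alpha}\|w\|\le\sd(w^\top N)\le\frac{\|w\|}{1-\alpha}.
\label{eq:noise}
\end{equation}
Now consider a combination with at most $m$ nonzero coefficients, and the squared norm of its standardized coefficients:
\[
F=x^\top R+\sum_{v\ \rm auxiliary}y_vY_v,\qquad \mathcal N^2=\|x\|^2+\sum_vy_v^2\Var Y_v .
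\]
We must bound $\Var F/\mathcal N^2$ from both sides.

\emph{Step 4: proof of (a).} All the $R_t$ and all the signals are combinations of the root noises $N_1,\dots,N_q$. When $F$ is written as a combination of noises, an auxiliary $N_v$ therefore has coefficient $y_v$. By \eqref{eq:noise},
\begin{equation}
\|y\|\le C\sd(F).
\label{eq:y}
\end{equation}
The signals of the inner nodes of amplifier $t$ contribute $r_tV_t$ to $F$, where $r_t=\sum_vg^{-\mathrm{depth}(v)}y_v$ is a sum over those nodes. By the Cauchy--Schwarz inequality, $\|r\|^2\le m\|y\|^2/g^2\le3\|y\|^2$. Since $V_t=R_t/\sqrt{d_t}-N_t$, we have $F=\tilde x^\top R+F'$, where
\[
\tilde x_t=x_t+r_t/\sqrt{d_t},\qquad
F'=\sum_{v\ \rm auxiliary}y_vN_v-\sum_tr_tN_t+\sum_{v\ \rm path}y_v\sigma_v .
\]
The vector $\tilde x$ has at most $m$ nonzero entries. Also $\sd(F')\le C\|y\|$, by \eqref{eq:path} and \eqref{eq:noise}. With \eqref{eq:y}, this gives $\lambda_m^-(\Gamma)\|\tilde x\|^2\le\Var(\tilde x^\top R)\le C\Var F$. As $1\le\Var Y_v\le2/\delta$, we obtain
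\begin{align*}
\mathcal N^2&\le2\|\tilde x\|^2+C\|y\|^2/\delta\le C\{1/\lambda_m^-(\Gamma)+1/\delta\}\Var F,\\
\Var F&\le2\lambda_m^+(\Gamma)\|\tilde x\|^2+C\|y\|^2\le C\lambda_m^+(\Gamma)\,\mathcal N^2/\delta .
\end{align*}

\emph{Step 5: proof of (b).} Now $\sd(V_t)\le\sqrt2\alpha^2$ and $1/s\le\alpha/\sqrt s$. Every auxiliary node therefore has $\sd(\sigma_v)\le\alpha\sqrt{2/s}$. Hence $\sd(\sum_vy_v\sigma_v)\le2\alpha\|y\|$ and $1\le\Var Y_v\le1+\alpha^2$.

The root noises are independent and standard, so $x^\top R=\sum_tw_tN_t$ with $\|w\|^2=x^\top\Gamma x$. Put $E^2=x^\top\Gamma x+\|y\|^2$. Applying \eqref{eq:noise} to $(w,y)$ gives
\[
(1-3\alpha)E\le\sd(F)\le\{(1-\alpha)^{-1}+2\alpha\}E .
\]
Since $\lambda_m^-(\Gamma)\le1\le\lambda_m^+(\Gamma)$, we also have $\lambda_m^-(\Gamma)\mathcal N^2/(1+\alpha^2)\le E^2\le\lambda_m^+(\Gamma)\mathcal N^2$. For $\alpha\le1/10$ these inequalities give (b). \qed

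\section{Lower bounds: proofs for Theorems~\ref{thm:critical} and~\ref{thm:minimax}}
\label{app:lower}

We first choose $\Gamma$. Take integers $h\ge2$ and $T\ge0$ with $q=h+T\le2s$, and numbers $0<\epsilon\le1/2$ and $0<\delta<1$. Define a positive vector $v\in\mathbb R^q$, with a flat head and a geometric tail, by
\[
v_t^2=\frac{1-\epsilon}{h}\quad(t\le h),\qquad v_{h+i}^2=\epsilon(1-\delta)\delta^{i-1}\quad(1\le i\le T).
\]
Put $\chi_t=1-\sum_{i\le t}v_i^2$, so that $\chi_{h+i}=\epsilon\delta^i$ for $0\le i\le T$. Let $\Gamma$ be the correlation matrix of the covariance matrix $I-vv^\top$.

\begin{lemma}[A hidden near-dependence]
\label{lem:seed}
\leavevmode
\begin{enumerate}
\item[(i)] We have $d_t\ge\delta$ for $t>h$, and $d_t\ge\max\{\epsilon,1-1/(h\epsilon)\}$ for $t\le h$. In Theorem~\ref{thm:embed} one may take $G=2h/\{\epsilon(1-\delta)\delta^T\}$.
\item[(ii)] For each index set $B$, $\lambda_{\min}(\Gamma_{BB})\ge1-\|v_B\|^2$. Also $\lambda_{\max}(\Gamma)\le(1-\max_tv_t^2)^{-1}\le2$.
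\item[(iii)] There is a positive vector $u$ with $u_1=\dots=u_h=1$, $\|u\|^2\le8s$ and $u^\top\Gamma u\le8s\epsilon\delta^T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Under $I-vv^\top$, the regression of coordinate $t$ on its predecessors has coefficients $-v_tv_i/\chi_{t-1}$ and residual variance $\chi_t/\chi_{t-1}=1-v_t^2/\chi_{t-1}$. Standardizing can only increase this variance, which gives the bounds on $d_t$. Moreover,
\[
|c_{ti}|/\sqrt{d_t}=v_tv_i\{(1-v_i^2)/(\chi_{t-1}\chi_t)\}^{1/2}\in[\min_kv_k^2/2,\ 1/\chi_q],
\]
which proves (i). For (ii), the eigenvalues of $I-v_Bv_B^\top$ lie in $[1-\|v_B\|^2,1]$, and its diagonal entries are $1-v_t^2\in[1/2,1]$. For (iii), put $w_t=v_t(1-v_t^2)^{1/2}$. Then $\|w\|\le1$, $w^\top\Gamma w=\|v\|^2\chi_q\le\epsilon\delta^T$ and $w_1^2\ge1/(4h)\ge1/(8s)$. Take $u=w/w_1$.
\end{proof}

Embed $\Gamma$ by Theorem~\ref{thm:embed}. Call $\gamma\in\mathbb R^q$ \emph{admissible} if $\|\gamma\|\le4\beta\sqrt s$ and $\gamma$ has at most $s$ nonzero entries, each of modulus at least $\beta$. For such $\gamma$, append a last node
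\[
Z_*=\gamma^\top R+\varepsilon_*,\qquad \varepsilon_*\sim N(0,1-\gamma^\top\Gamma\gamma),
\]
and call the resulting correlation matrix the \emph{block} $\Sigma(\gamma)$. Here $\gamma^\top\Gamma\gamma\le32s\beta^2\le1/(2s)$, and the block satisfies (A1) and (A3).

The correlation of $Z_*$ with any combination $F$ of the other nodes is at most $(2s)^{-1/2}$ in modulus. So $\Var(F+xZ_*)$ lies within a factor $1\pm(2s)^{-1/2}$ of $\Var F+x^2$. Appending $Z_*$ therefore worsens $\lambda_m^\pm$ by at most this factor. We now verify (A2) for two choices of the parameters.

\emph{Choice I: large $\kappa$.} Let $C_0$ be a large absolute constant and $\kappa_0=2C_0$. Take
\[
\alpha=\sqrt3/2,\qquad \epsilon=\delta=C_0/\kappa,\qquad h=\min\{2s,\ m+\lfloor\delta m\rfloor\},\qquad 0\le T\le2s-h .
\]
All $d_t$ are at least $\delta$. Let $|B|\le m$. If $B$ lies in the head, then $1-\|v_B\|^2\ge\delta$. Otherwise $T\ge1$, so $h=m+\lfloor\delta m\rfloor$. Then $B$ misses at least $h-m+1\ge\delta m$ head indices, each with $v_t^2\ge1/(3m)$. Hence $\lambda_m^-(\Gamma)\ge\delta/3$. By Theorem~\ref{thm:embed}(a), the block has $\lambda_m^-\ge c\delta$ and $\lambda_m^+\le C/\delta$. This gives (A2) when $C_0$ is large enough. The block has at most $\kappa^{Cs}$ nodes.

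\emph{Choice II: $\kappa>2/(2-\mu)$ and $m\le\mu s$.} Since $1-\mu/2>1/\kappa$, we can fix $\alpha\le1/10$ so small that
\[
(1-\alpha)(1-8\alpha)\Big(1-\alpha-\frac{\mu}{2-2\alpha}\Big)\ge\frac1\kappa,\qquad
\frac{(1+\alpha)(1+8\alpha)}{1-\alpha}\le\kappa .
\]
For $s\ge\alpha^{-5}$, take $\epsilon=\alpha$, $\delta=1-\alpha^4$, $T=\lfloor\alpha s\rfloor$ and $h=2s-2T$. Lemma~\ref{lem:seed} gives $d_t\ge\delta$ for all $t$. It also gives
\[
\lambda_m^-(\Gamma)\ge1-\epsilon-m/h\ge1-\alpha-\mu/(2-2\alpha),\qquad \lambda_m^+(\Gamma)\le(1-\alpha)^{-1}.
\]
Theorem~\ref{thm:embed}(b) and $(2s)^{-1/2}\le\alpha$ now give (A2). The block has at most $e^{C_\alpha s}$ nodes, with $C_\alpha$ depending only on $\alpha$.

\begin{proof}[Proof of the lower bounds]
\emph{Step 1: two close blocks.} In Choice I take $T=\lfloor(2s-h)/2\rfloor$. Under both choices we then have $\lceil h/2\rceil+T\le s$. Let $\gamma^1_t$ equal $0$ for $t\le\lceil h/2\rceil$, $-\beta$ on the rest of the head, and $\beta$ on the tail. Let $\gamma^0=\gamma^1+\beta u$. This vector equals $\beta$ for $t\le\lceil h/2\rceil$, vanishes on the rest of the head, and exceeds $\beta$ on the tail. Both vectors are admissible, and their supports differ. Put
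\[
\Delta=\beta^2u^\top\Gamma u\le8s\beta^2\epsilon\delta^T .
\]
The two blocks differ only in the conditional law of $Z_*$. Its innovation variances $D_0,D_1$ lie in $[3/4,1]$. The standard deviations of $(\gamma^0)^\top R$ and $(\gamma^1)^\top R$ are at most $1/2$ and differ by at most $\sqrt\Delta$, so $|D_0-D_1|\le\sqrt\Delta$. Since $x-1-\log x\le(x-1)^2/x$, the Kullback--Leibler divergence per observation is
\[
\frac12\Big\{\frac{D_1}{D_0}-1-\log\frac{D_1}{D_0}+\frac{\Delta}{D_0}\Big\}\le2\Delta .
\]

\emph{Step 2: many independent blocks.} The assumptions on $p$ leave room for $M\ge\max\{16,\sqrt p\}$ independent blocks. Fill the remaining coordinates with independent standard normals. Let $P_0$ be the law of the sample when every block uses $\gamma^0$. Let $P_i$ be its law when block $i$ alone is switched to $\gamma^1$. The matrices of $P_1,\dots,P_M$ lie in $\cC$ and have distinct DAGs.

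By Fano's inequality, every estimator errs under some $P_i$ with probability at least
\[
1-\frac{\max_i\mathrm{KL}(P_i\|P_0)+\log2}{\log M}\ge1-\frac{2n\Delta+\log2}{\log M}.
\]
An error probability of at most $1/4$ forces $2n\Delta\ge\frac12\log M$. Hence $n^*\ge\log p/(8\Delta)$.

\emph{Step 3: conclusion.} Under Choice II, $\Delta\le8s\beta^2(1-\alpha^4)^{\lfloor\alpha s\rfloor}$, which proves Theorem~\ref{thm:critical}(b). Under Choice I, $T+1\ge\nu-\delta m$, $\delta^{-\delta m}\le e^{m/e}\le e^s$ and $\nu\le s$. Therefore
\begin{equation}
\Delta\le8s\,e^s(C_0/\kappa)^\nu\beta^2\le C^s\kappa^{-\nu}\beta^2,
\label{eq:Delta}
\end{equation}
which proves the lower bound of Theorem~\ref{thm:minimax}.
\end{proof}

\section{Upper bounds: proof of Proposition~\ref{prop:upper} and its consequences}

\begin{lemma}[Separation]
\label{lem:sep}
Let $\Sigma\in\cC$.
\begin{enumerate}
\item[(i)] If $x$ is supported on $U$, then $x^\top\Sigma x\ge\kappa^{-1-(|U|-m)_+}\|x\|_\infty^2$.
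\item[(ii)] Let $\gamma,\gamma'$ have different supports of size at most $s$, with nonzero entries of modulus at least $\beta$. Then $x=\gamma-\gamma'$ satisfies $x^\top\Sigma x\ge\beta^2/\kappa^\nu$. The replacements for $\kappa^\nu$ listed in Proposition~\ref{prop:upper} are also valid here.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $k\in U$, and let $t$ be the number of elements of $U$ larger than $k$. We claim that
\begin{equation}
\Var(Z_k\mid Z_{U\setminus\{k\}})\ge\kappa^{-1-\min\{t,(|U|-m)_+\}} .
\label{eq:cv}
\end{equation}
If $|U|\le m$, this follows from (A2). In particular, every $D_{jj}$ is at least $1/\kappa$, which settles the case $t=0$. Otherwise let $l=\max U$ and $B=U\setminus\{k,l\}$. Factoring the conditional determinant of $(Z_k,Z_l)$ in two ways gives
\[
\Var(Z_k\mid Z_B,Z_l)=\Var(Z_k\mid Z_B)\,\frac{\Var(Z_l\mid Z_B,Z_k)}{\Var(Z_l\mid Z_B)}\ge D_{ll}\Var(Z_k\mid Z_B).
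\]
Induction proves \eqref{eq:cv}. Since $x^\top\Sigma x\ge x_k^2\Var(Z_k\mid Z_{U\setminus\{k\}})$, part (i) follows.

For (ii), let $U$ be the union of the two supports and $k$ the last element of their symmetric difference, so that $|x_k|\ge\beta$. The $t$ later elements of $U$ belong to both supports, so $|U|\le2s-t$. Now \eqref{eq:cv} applies with $\min\{t,(2s-m-t)_+\}\le\nu-1$. The out-degree version follows from $(\Sigma^{-1})_{kk}=D_{kk}^{-1}+\sum_jL_{jk}^2/D_{jj}\le\kappa(1+d_{\rm out})$.

Finally, let $\kappa\le2s/(2s-m+1)$. We use an averaging argument known for restricted isometries \citep{koiran2014}. Let $y$ be a unit vector supported in a set of size $2s$, and let $B$ be a uniform $m$-subset of that set. Then
\[
\frac{m}{2s\kappa}\le\E\,y_B^\top\Sigma_{BB}y_B=\frac m{2s}\Big\{1+\frac{m-1}{2s-1}(y^\top\Sigma y-1)\Big\}.
\]
Hence $y^\top\Sigma y\ge1-(1-\kappa^{-1})(2s-1)/(m-1)\ge1/(2s)$.
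\end{proof}

From here on, $L_j$ is the $j$th row of $L$ written as a column, and $\varepsilon_j=z_j-\bZ L_j\in\mathbb R^n$. Let $\Pi_U$ be the projection onto the column space of $\hZ_U$, and put $\ell=\log(pn)$. The Lipschitz coupling behind (E1) below is due to \citet{zhao2026}, who proves a sharper bound. We include a short proof of the version that we need.

\begin{lemma}[Concentration]
\label{lem:conc}
For each $k$ and $n\ge2$, we have $\|\hz_k\|^2\le n$, and $\|\hz_k-z_k\|\le C\sqrt{\log n}+t$ with probability at least $1-e^{-t^2/2}$. If $n\ge Cs\log p$, the following hold jointly with probability at least $1-3/p$:
\begin{enumerate}
\item[(E1)] $\max_k\|\hz_k-z_k\|^2\le C\ell$;
\item[(E2)] $\|\bZ x\|^2\ge\frac12n\,x^\top\Sigma x$ for all $x$ with at most $2s$ nonzero entries;
\item[(E3)] $\|\Pi_U\varepsilon_j\|^2\le Cs\log p$ for all $j$ and all $U\subseteq\{1,\dots,j-1\}$ with $|U|\le3s$.
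\end{enumerate}
\end{lemma}

\begin{proof}
Let $z_{(i)}$ be the order statistics of $z_k$. Then $\Phi(z_{(i)})$ is $\mathrm{Beta}(i,n+1-i)$, with mean $i/(n+1)$. The function $(\Phi^{-1})^2$ is convex, so Jensen's inequality gives $\|\hz_k\|^2\le n$.

Since $\Phi'\ge c\,\Phi(1-\Phi)$, the quantile $\Phi^{-1}(u)$ is a Lipschitz function of $\mathrm{logit}\,u$. The variable $\mathrm{logit}\,\Phi(z_{(i)})$ has the law of $\log G_i-\log G'_{n+1-i}$, for independent unit-rate Gamma variables with the indicated shapes. The variance of $\log G_i$ is at most $2/i$, and its mean is within $1/i$ of $\log i$. Thus $\E(\log G_i-\log i)^2\le3/i$. Summing over $i$ gives $\E\|\hz_k-z_k\|^2\le C\log n$. Sorting is $1$-Lipschitz, so $\|\hz_k-z_k\|$ is a $1$-Lipschitz function of $z_k$. Gaussian concentration gives the tail bound, and a union bound gives (E1).

The least singular value of an $n\times k$ standard Gaussian matrix is at least $\sqrt n-\sqrt k-t$ with probability at least $1-e^{-t^2/2}$ \citep{davidson2001}. A union bound over at most $p^{2s}$ supports gives (E2).

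The vector $\varepsilon_j$ is $N_n(0,D_{jj}I)$ with $D_{jj}\le1$. It is independent of the earlier columns, and hence of their ranks. So $\|\Pi_U\varepsilon_j\|\le\sqrt{3s}+t$ with probability at least $1-e^{-t^2/2}$. A union bound over at most $p^{3s+1}$ pairs $(j,U)$ gives (E3).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Work on (E1)--(E3), and put $\zeta_j=\hz_j-\hZ L_j$. Since $\|L_j\|_1\le s$, there is an absolute constant $C_1$ such that, with $W=C_1s^2\ell$,
\begin{equation}
\|\zeta_j-\varepsilon_j\|^2\le W,\qquad \|\Pi_U\zeta_j\|^2\le W
\label{eq:W}
\end{equation}
for all $U$ as in (E3). Let $\gamma$ be supported on at most $2s$ predecessors of $j$, and put $x=L_j-\gamma$. Then
\begin{equation}
\|\hz_j-\hZ\gamma\|^2\ge\|\zeta_j\|^2+\|\hZ x\|^2-2\sqrt W\|\hZ x\|\ge\|\zeta_j\|^2+\tfrac12\|\hZ x\|^2-2W .
\label{eq:basic}
\end{equation}
The vector $L_j$ is feasible, so the constrained minimizer satisfies $\|\hZ x\|^2\le4W$. It also has $\|x\|_1\le2s$, so (E1) gives $\|\bZ x\|^2\le Cs^2\ell$. By (E2), $x^\top\Sigma x\le Cs^2\ell/n$. At the stated sample sizes this contradicts Lemma~\ref{lem:sep}(ii), unless the supports of $\gamma$ and $L_j$ agree.
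\end{proof}

The sample sizes in Theorem~\ref{thm:critical}(a) and in the upper bound of Theorem~\ref{thm:minimax} are at most a fixed power of $p$. Hence $\ell=O(\log p)$, and both bounds follow from Proposition~\ref{prop:upper}. Corollary~\ref{cor} follows by substitution in Proposition~\ref{prop:upper} and Theorem~\ref{thm:critical}(b).

\section{Posterior selection: proofs of Proposition~\ref{prop:odds} and Theorem~\ref{thm:post}}

\begin{lemma}[Score derivative]
\label{lem:psi}
Fix $\rho>0$. Under either prior, $\psi'(Q)=-\{1+o(1)\}\,n/(2Q)$ as $n\to\infty$, uniformly for $Q\in[\rho n,2n]$.
\end{lemma}

\begin{proof}
As in \citet{nazari2026}, differentiation under the integral gives $\psi'(Q)=-\frac12\E[D^{-1}\mid Q]$. Under the Inverse-Gamma prior this expectation is $(n+2a_0)/(Q+2b_0)$.

Under the Gamma prior, integrating the derivative of $D^{a-n/2}e^{-bD-Q/(2D)}$ gives $Q\,\E[D^{-1}\mid Q]=n-2a+2b\,\E[D\mid Q]$. The factor $e^{-bD}$ is decreasing, so $\E[D\mid Q]$ is at most its value at $b=0$. That value is $Q/(n-2a-2)=O(1)$.
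\end{proof}

Both negative results use Choice I of Appendix~\ref{app:lower} with $T=2s-h$, so that $q=2s$. Let $\gamma^0$ equal $\beta$ on $S_0=\{1,\dots,s\}$ and zero elsewhere. It is admissible, so the block $\Sigma(\gamma^0)$ satisfies Condition~\ref{cond}. Since $h>s$, the vector $\gamma^1=\gamma^0-\beta u$ is supported on $S_1=\{s+1,\dots,2s\}$. It need not satisfy (A3). Now $T+1\ge\omega-\delta m$ and $\omega\le s$, so as in \eqref{eq:Delta},
\begin{equation}
\Delta=\beta^2u^\top\Gamma u\le C^s\kappa^{-\omega}\beta^2 .
\label{eq:Delta2}
\end{equation}
We identify $S_0$ and $S_1$ with the corresponding sets of root nodes.

\begin{proof}[Proof of Proposition~\ref{prop:odds}]
Use one block, padded with independent coordinates, and let $\cD$ give $Z_*$ the parent set $S_1$. The prior factors cancel, and the log-determinants in \eqref{eq:score} are $O(\log n)$ in probability. Let $D_*\ge3/4$ be the innovation variance of $Z_*$. Then, in probability, $Q_{S_0}/n\to D_*$ and $Q_{S_1}/n\to\Var(Z_*\mid R_{S_1})\le D_*+\Delta$. By Lemma~\ref{lem:psi},
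\[
I=\tfrac12\log\{\Var(Z_*\mid R_{S_1})/D_*\}\le\Delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:post}]
By Hadamard's inequality and $\|\hz_k\|^2\le n$, every log-determinant in \eqref{eq:score} lies in $[0,\,2s\log(1+\tau^2n)]$. It is therefore $o(\log p)$.

\emph{Step 1: proof of (a).} The block size is bounded, so we may use $M\asymp p$ independent copies of $\Sigma(\gamma^0)$. Within a block, put $U=S_0\cup S_1$. Call the block \emph{good} if
\[
\|\hz_k-z_k\|^2\le C\log n\ \ (k\in U\cup\{*\}),\quad
\|\beta\bZ_Uu\|^2\le2n\Delta,\quad
\|\Pi_U\varepsilon_*\|^2\le\log n,\quad
\|\varepsilon_*\|^2\ge n/2 .
\]
By Lemma~\ref{lem:conc} and chi-squared tail bounds, each block is good with probability tending to one. By Markov's inequality, at least $M/2$ blocks are good with probability tending to one.

In a good block, $\zeta=\hz_*-\hZ_U\gamma^0$ satisfies $\|\zeta-\varepsilon_*\|^2=O(\log n)$. Hence $Q^\circ=\|(I-\Pi_U)\zeta\|^2\ge n/4$ for large $n$. Both $Q_{S_0}$ and $Q_{S_1}$ lie in $[Q^\circ,n]$. Inserting $\gamma^1$ in \eqref{eq:score} gives
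\[
Q_{S_1}\le Q^\circ+\|\Pi_U\zeta+\beta\hZ_Uu\|^2+O(1)\le Q_{S_0}+4n\Delta+O(\log n).
\]
By Lemma~\ref{lem:psi}, $0\le-\psi'\le4$ on this range. Replacing $S_0$ by $S_1$ in this block preserves the number of edges. It therefore multiplies the posterior probability by at least $\exp\{-16n\Delta-o(\log p)\}$.

If $c$ is small enough, \eqref{eq:Delta2} gives $16n\Delta\le\frac12\log p$. Summing over the good blocks,
\[
1/\pi(\cD(\Sigma)\mid\hZ)\ge(M/2)\,p^{-1/2-o(1)}\longrightarrow\infty .
\]

\emph{Step 2: preparation for (b).} Let $\Sigma\in\cC$ be arbitrary, and work on (E1)--(E3). Fix a node $j$, now with true parent set $S_0$, and a competitor $S\ne S_0$. For large $n$ we have $s/\tau^2\le W\le2C_1s^2\log p$, and so $Q_{S_0}\le\|\zeta_j\|^2+W$. By \eqref{eq:basic},
\begin{equation}
Q_S-Q_{S_0}\ge\tfrac12\min_\gamma\|\hZ(L_j-\gamma)\|^2-3W,
\label{eq:gap}
\end{equation}
where $\gamma$ ranges over vectors supported on $S$.

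By (E2), $\|\varepsilon_j\|^2\ge n/(2\kappa)$. When the constant in (b) is large, \eqref{eq:W} and \eqref{eq:basic} then place $Q_S$ and $Q_{S_0}$ in $[n/(4\kappa),n]$. On this range $1/4\le-\psi'\le4\kappa$ for large $n$. Set $C'=24C_1+2$, and let $\Lambda=C's^2\kappa\log p$ be the prior penalty per edge.

\emph{Step 3: larger parent sets.} If $|S|>|S_0|$, then by \eqref{eq:gap} the log posterior odds of $S$ against $S_0$ are at most
\[
12\kappa W-\Lambda+o(\log p)\le-(2s+2)\log p .
\]

\emph{Step 4: the remaining parent sets.} Let $|S|\le|S_0|$. Then $U=S\cup S_0$ has at most $2s$ elements, and $x=L_j-\gamma$ has $\|x\|_\infty\ge\beta$. By (E1) and Lemma~\ref{lem:sep}(i),
\[
\|(\hZ-\bZ)x\|^2\le Cs^2\ell\,\|x\|_\infty^2\le Cs^2\ell\kappa^\omega\,x^\top\Sigma x\le n\,x^\top\Sigma x/25 .
\]
With (E2), this gives $\|\hZ x\|^2\ge n\,x^\top\Sigma x/4$. Hence
\[
Q_S-Q_{S_0}\ge\tfrac18n\beta^2\kappa^{-1-(|U|-m)_+}-3W .
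\]
Let $C_2$ denote the constant in the sample size condition of (b). If $|S|=|S_0|$, the first term is at least $\frac18C_2s^3\log p$, and the prior factors cancel. If $|S|<|S_0|$, then $|U|\le2s-1$. Because $m\le2s-1$, the first term is then at least $\frac18C_2s^3\kappa\log p$, while the prior adds at most $s\Lambda=C's^3\kappa\log p$ to the log odds. Since $-\psi'\ge1/4$, in both cases the log odds are at most $-(2s+2)\log p$ once $C_2$ is large enough.

\emph{Step 5: conclusion.} The posterior factorizes over the nodes, and each node has at most $p^{2s}$ candidate parent sets. With probability at least $1-3/p$,
\[
1/\pi(\cD(\Sigma)\mid\hZ)\le(1+p^{-2})^p\longrightarrow1 .\qedhere
\]
\end{proof}

\end{document}
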